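# How many regressors can the penalized S-scale criterion handle?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized S-scale criterion (PSC) of Preminger and Sakata selects consistently from a fixed list of nested models when its penalty per parameter diverges more slowly than the sample size $T$. We determine how far the list can grow. The setting is linear regression with $O(T)$ regressors and i.i.d. symmetric, strictly unimodal errors independent of them. The regressors may be dependent and heterogeneous, provided that they contain a nondegenerate independent component and have a bounded sample second moment matrix. The loss has a finite rejection point and a rational breakdown parameter $b\le 1/2$.

Let $h=\lfloor(1-b)T\rfloor+1$ and let $H$ be the binary entropy. For any nonrandom list of $N$ models with $h-k$ regressors each, where $1\le k=o(T)$, we prove that the smallest log S-scale is $-(1+o_P(1))\{TH(b)+\log N\}/k$. This gives the minimal penalty for large models, including its constant. With nested models and the Schwarz penalty, the probability of correct selection tends to one or to zero according as the largest dimension is $h-\alpha T/\log T$ with $\alpha$ above or below $2H(b)/(1-b)$. A corrected penalty remains consistent up to dimension $h-1$.

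Keywords: Robust model selection; minimal penalty; many regressors; scale implosion

JEL classification: C22, C52

## 1. Introduction

A researcher who selects a model by an information criterion must first decide how large the candidates may be. In S-estimation (Rousseeuw and Yohai 1984) there is an obvious limit. An S-scale with breakdown parameter $b$ vanishes when $h=\lfloor(1-b)T\rfloor+1$ residuals vanish, so a model with $h$ regressors fits perfectly. This is the exact fit property (Rousseeuw and Leroy 1987). In this paper, we show that selection fails well before that limit, and we locate the point at which it fails.

Preminger and Sakata (2007) introduce the penalized S-scale criterion (PSC), which adds a penalty to $T$ times the logarithm of the minimized S-scale. Under their regularity conditions, a penalty of $\lambda_T$ per parameter is weakly consistent for a fixed list of nested models whenever $\lambda_T\to\infty$ and $\lambda_T/T\to0$. They note that their results parallel those for the familiar information criteria.

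For linear regression with exogenous, nondegenerate regressors, we find the limit of both the consistency and the parallel. Each such penalty stays consistent on a growing nested list as long as the largest dimension falls short of $h$ by a little more than
$$k_T^*=\frac{H(b)}{1-b}\,\frac{T}{\lambda_T},\qquad H(b)=-b\log b-(1-b)\log(1-b).$$
If it falls short by a little less, the probability of correct selection tends to zero. The reason is that the log S-scale is of order $-T/k$ when the model is $k$ parameters away from an exact fit. In least squares (LS) with normal errors, the corresponding quantity is only $-\frac12\log(T/k)+O_P(1)$.

Several earlier studies concern the S-scale in growing dimension $p$. Davies (1990) proves its consistency when $p\log T/T\to0$, and Smucler (2016) weakens this to $p/T\to0$. Maronna and Yohai (2010) document that it underestimates the error scale when $p/T$ is large, and propose corrections. For LS, Birgé and Massart (2007) develop the notion of a minimal penalty, and Baraud, Giraud and Huet (2009) treat large lists when the variance is unknown. We know of no earlier sharp dimension limit for a criterion based on a high breakdown scale.

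The closest mathematical work concerns the least singular value among all row submatrices of a random matrix. Shmalo (2026) finds its exact exponential rate for square Gaussian submatrices, and Häggblom (2026) independently treats the aspect ratio that arises in phase retrieval. Yang, Wen and Shmalo (2026) and Wen, Häggblom and Yang (2026) extend the rate to other matrices with independent entries, the latter also allowing surplus rows. The principle that the entropy of the row subsets governs such an extreme value is found in these papers, as is the use of second moments.

One might hope to apply their results to the matrix formed by the regressors and the dependent variable. There are three obstacles.

1. A nearly null vector gives a regression fit only after division by its coefficient on the dependent variable. A typical coefficient is of order $T^{-1/2}$, and losing that factor would change the constant for the Schwarz penalty.
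2. Our regressors are dependent over time and across variables.
3. Model selection also minimizes over an arbitrary family of column sets.

We therefore construct the fits directly.

Section 2 states the assumptions. Section 3 gives the rate at which the S-scale collapses, and section 4 derives the minimal penalty. Section 5 applies the results to nested and all-subsets selection, and section 6 concludes. Appendix A lists the standard inequalities we use, and appendix B contains the proofs.

## 2. General Framework

We observe
$$Y_t=x_t'\theta^*+e_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^q$. The dimension $q$ and the law of the regressors may depend on $T$. Let $X$ be the matrix with rows $x_t'$. We write $X_A$ for its rows in $A$, and $X_{A,J}$ for the submatrix with rows in $A$ and columns in $J$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and "w.p.a.1" means with probability approaching one.

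**Assumption 1.** There is a constant $K\ge1$ such that:

a) $q\le KT$. The support $J_0$ of $\theta^*$ and its nonzero entries do not depend on $T$, and $p_0=|J_0|\ge1$.

b) The errors are i.i.d. with a fixed density $f$ that is bounded, even, and strictly decreasing on $[0,\infty)$.

c) $x_t=m_t+g_t$, where the matrix $M$ with rows $m_t'$, the vectors $g_1,\dots,g_T$, and the error vector $e$ are mutually independent. Also, $\max(\|M\|,\|X\|)\le K\sqrt T$ w.p.a.1.

d) Every orthogonal projection of $g_t$ on a subspace of dimension one, two or three has a density bounded by $K$. For every $R$ there is $c(R)\in(0,1]$ such that, for all $t$, $T$ and unit vectors $u$, the density of $g_t'u$ is at least $c(R)$ on $[-R,R]$.

The errors need no moments, and the dependence within $M$ is unrestricted. For example, let the entries of $X$ be jointly normal with mean zero and independent of $e$. Suppose that their covariance matrix has its eigenvalues in a fixed interval $[\sigma_1^2,\sigma_2^2]\subset(0,\infty)$. We can then take $g_t\sim N(0,\sigma_1^2I)$, and the usual net argument gives the norm bounds. This covers stationary Gaussian vector processes whose spectral densities are uniformly bounded above and below. Lagged values of $Y_t$ are not covered.

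**Assumption 2.** The function $\rho$ is even and twice continuously differentiable, with $\rho(0)=0$. For some $c_\rho<\infty$, $\rho'>0$ on $(0,c_\rho)$ and $\rho=1$ on $[c_\rho,\infty)$. The number $b\in(0,1/2]$ is rational.

Tukey's biweight loss, normalized to have supremum one, satisfies this assumption. Rationality serves only to keep $h-(1-b)T$ away from zero. The S-scale of $r\in\mathbb R^T$ is
$$S(r)=\inf\Big\{s>0:\sum_{t=1}^T\rho(r_t/s)<bT\Big\}.$$

A model is a set $J\subset\{1,\dots,q\}$. Let $\hat S_J$ be the infimum of $S(Y-X\theta)$ over all $\theta$ supported on $J$, and let
$$PSC(J)=T\log\hat S_J+c_{|J|,T}.$$
The candidates form a nonrandom list $\mathcal M$, which may depend on $T$. The selected model $\hat J_T$ is any minimizer of the PSC over $\mathcal M$. We write $\mathcal M_p$ for the candidates of size $p$, and consider only those $p$ for which $\mathcal M_p$ is nonempty. Define
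$$E_p=TH(b)+\log|\mathcal M_p|,\qquad\text{so that}\qquad H(b)T\le E_p\le(1+K)T. \tag{1}$$

We also use two related scales. Let $|r|_{(1)}\le\dots\le|r|_{(T)}$ be the ordered absolute residuals. Let $\hat Q_J$ and $\hat R_J$ be the infima in model $J$ of
$$|r|_{(h)}\qquad\text{and}\qquad\Big(T^{-1}\sum_{i\le h}|r|_{(i)}^2\Big)^{1/2}.$$
These are the objective functions of least quantile of squares (least median of squares when $b=1/2$) and least trimmed squares.

## 3. The collapse of the S-scale

**Proposition 1.** *Suppose assumptions 1–2 hold. Let $p=p_T$ be such that $k=h-p$ satisfies $1\le k=o(T)$. Then*
$$\min_{J\in\mathcal M_p}\log\hat S_J=-(1+o_P(1))\,\frac{E_p}{k}.$$
*The same holds with $\hat Q_J$ or $\hat R_J$ in place of $\hat S_J$.*

The formula has a simple interpretation. A given model fits a given set of $h$ observations to accuracy $\epsilon$ with probability roughly $\epsilon^k$, and there are about $\exp(E_p)$ such pairs. The proposition says that the resulting union bound is attained for every list, however much its models overlap. The leading term depends on $\rho$ only through $b$, and does not depend on the law of the data.

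The main task is to construct a fit that attains the bound. We set aside a small fraction of the observations. From the rest we obtain nearly $\exp(E_p)$ coefficient vectors of moderate length and well separated directions, each of which fits almost $p$ observations exactly. We then examine the reserved observations one at a time. With probability bounded away from zero, an observation is fitted to accuracy $\epsilon$ by a fraction of order $\epsilon$ of the current vectors. If it is, we keep those vectors. If not, we let the scale discard the observation as an outlier. Only about $k=o(T)$ successes are needed, so the reserve suffices.

The upper bound for $\hat Q_J$ passes to every scale that is at most a fixed multiple of $|r|_{(h)}$. That inequality says that the scale stays bounded when $T-h$ residuals are arbitrary. Hence no scale with this resistance to outliers avoids the collapse.

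## 4. The minimal penalty

We first impose the analog, for a growing list, of the conditions of Preminger and Sakata.

**Assumption 3.** The list contains $J_0$, and all its models have size less than $h$. The penalties are nonrandom and nonnegative, $c_{p_0,T}=o(T)$, and
$$\min_{p>p_0}\frac{c_{p,T}-c_{p_0,T}}{p+\log|\mathcal M_p|}\to\infty .$$

A minimum over the empty set is $+\infty$. For a fixed list, the last condition says only that the penalty differences diverge. Define
$$c^*_{p,T}=\frac{T\,E_p}{h-p},\qquad \Lambda_T=\min_{p\ge h/2}\frac{c_{p,T}}{c^*_{p,T}}.$$

**Proposition 2.** *Suppose assumptions 1–3 hold.*

*(i) If $\liminf\Lambda_T>1$, then $P(\hat J_T=J_0)\to1$.*

*(ii) If $\limsup\Lambda_T<1$, then $P(\hat J_T=J_0)\to0$ and $|\hat J_T|/T\to_P1-b$.*

Part (i) extends weak consistency to models whose size is proportional to $T$, with unbounded parameter spaces. Part (ii) shows that its one additional condition cannot be relaxed by any constant factor. The failure requires no outliers: it occurs with independent normal regressors and normal errors.

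## 5. Some Applications

Let $P_T\in[p_0,h-1]$ be the largest permitted size, and let $\lambda_T=o(T)$ be positive. We consider two problems.

**(N) Nested models.** The list is $\{1,\dots,p\}$ for $1\le p\le P_T\le q$, and $J_0=\{1,\dots,p_0\}$. We assume $\lambda_T\to\infty$ and put $\mathcal E=H(b)$.

**(V) Variable selection.** The list consists of all subsets of size at most $P_T$, and $q/T\to\varphi>1-b$. We assume $\lambda_T/\log T\to\infty$ and put $\mathcal E=H(b)+\varphi H((1-b)/\varphi)$.

**Proposition 3.** *Suppose assumptions 1–2 hold. In (N) or (V), let $c_{p,T}=p\lambda_T$ and*
$$k^*_T=\frac{\mathcal E}{1-b}\,\frac{T}{\lambda_T}.$$
*If $\liminf(h-P_T)/k_T^*>1$, then $P(\hat J_T=J_0)\to1$. If $\limsup(h-P_T)/k_T^*<1$, then $P(\hat J_T=J_0)\to0$.*

For nested models and the Schwarz penalty $\lambda_T=\frac12\log T$, the three values of $b$ used in the simulations of Preminger and Sakata give the following margins.

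| $b$ | 0.1 | 0.3 | 0.5 |
|---|---|---|---|
| $k_T^*$ | $0.72\,T/\log T$ | $1.75\,T/\log T$ | $2.77\,T/\log T$ |

Their heavier penalty $\lambda_T=(T\log T)^{1/2}$ needs a margin of order $(T/\log T)^{1/2}$. Since $k_T^*\to\infty$ whenever $\lambda_T=o(T)$, every penalty in proposition 3 fails if $h-P_T$ is bounded. A penalty that is nonlinear in $p$ removes the restriction.

**Proposition 4.** *Suppose assumptions 1–2 hold. In (N) or (V), let $\alpha\ge0$ and*
$$c_{p,T}=p\lambda_T+\alpha\,\frac ph\,\frac{T\,E_p}{h-p}.$$
*If $\alpha>1$, then $P(\hat J_T=J_0)\to1$ for every choice of $P_T$. If $\alpha<1$ and $P_T=h-1$, then $P(\hat J_T=J_0)\to0$.*

The added term is $O(1)$ for fixed $p$. In (N) it has the shape of the small sample correction of Hurvich and Tsai (1989), with its pole at $h$. Here its size near the pole is dictated by consistency.

## 6. Conclusion

In linear regression with exogenous, nondegenerate regressors, the consistency of the PSC extends from fixed lists to models with almost $(1-b)T$ parameters. It ends where the penalty falls below $TE_p/(h-p)$. The term $TH(b)$ in $E_p$ reflects the freedom to choose which observations to ignore. Because of it, a single robustly fitted model overfits like a list of exponentially many models.

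Our results concern the exact minimum of the S-scale, which a resampling algorithm need not find. We have not treated the boundary case $\Lambda_T\to1$. Lag selection in an autoregression also remains open, because a new observation there supplies only one new random variable.

## Appendix A (Standard inequalities)

In this appendix, $C$ is an absolute constant.

a) A ball of radius $R$ in $\mathbb R^j$ has volume at most $(5R/\sqrt j)^j$. For $\tau\le1$, the unit sphere of $\mathbb R^j$ has a $\tau$-net of at most $(3/\tau)^j$ points. For $0<x\le n$, $\sum_{i\le x}\binom ni\le(3n/x)^x$.

b) If a random vector has independent coordinates with densities bounded by $\bar f$, its orthogonal projection on any $k$-dimensional subspace has a density bounded by $(C\bar f)^k$ (Rudelson and Vershynin 2015, Theorem 1.1).

c) Let $Z_v$ be a continuous centered process on a subset of a ball of radius $\varrho$ in $\mathbb R^j$. Suppose that $P(|Z_v-Z_w|>x\sigma\|v-w\|)\le2\exp(-x^2)$ for all $v,w$ and $x>0$. Then $\sup_{v,w}|Z_v-Z_w|\le C\sigma\varrho\sqrt{j+z}$ with probability at least $1-2\exp(-z)$. This is Dudley's inequality (Vershynin 2018, Theorem 8.1.6).

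d) Let $\xi_1,\dots,\xi_T\in\mathbb R^j$ be independent. With probability at least $1-\exp(-z)$, the number of these points in each half-space differs from its mean by at most $C\sqrt{T(j+z)}$. This follows from the Vapnik–Chervonenkis bound (Vershynin 2018, Theorem 8.3.23) and the bounded differences inequality. The symmetrization proof does not require identical distributions.

e) If $W\ge0$ and $0<EW^2<\infty$, then $P(W\ge EW/2)\ge(EW)^2/(4EW^2)$. This is the Paley–Zygmund inequality.

## Appendix B (Proofs)

Constants $C,C_i,c_i$ are positive and do not depend on $T$, $p$ or the list. For a coefficient vector $\theta$ we write $\beta=\theta-\theta^*$, so that the residuals are $e_t-x_t'\beta$. We begin with three lemmas.

**Lemma 1.** *With probability at least $1-1/T$, for all $p<h$ and $J\in\mathcal M_p$, with $k=h-p$,*
$$k\log\hat R_J\ge-E_p-2\log T-k\log\big(C_1\sqrt{T/k}\big). \tag{B.1}$$
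*Moreover, $\hat R_J\le\hat Q_J\le c_\rho\hat S_J$.*

*Proof.* Condition on $X$. If $\hat R_J\le\epsilon$, there is a set $A$ of size $h$ such that $Y_A$ is within $\epsilon\sqrt T$ of the column space of $X_{A,J}$. The orthogonal complement of that space contains a $k$-dimensional subspace. By A(a) and A(b), the event has probability at most $(C_1\epsilon\sqrt{T/k})^k$ for each pair $(A,J)$.

Since $h/T>1-b\ge1/2$, we have $\binom Th\le\exp(TH(b))$. Hence (B.1) fails with probability at most $T^{-2}$ for each $p$, and we sum over $p$.

The inequality $\hat R_J\le\hat Q_J$ is immediate. If $s\le|r|_{(h)}/c_\rho$, then $\sum_t\rho(r_t/s)\ge T-h+1\ge bT$. Thus $S(r)\ge|r|_{(h)}/c_\rho$. ∎

**Lemma 2.** *Fix $\gamma\in(0,1)$ and $B,a_0>0$. Let $U\subset\{1,\dots,T\}$ and $v\in[-B,B]^U$ be functions of $(M,e)$. There is $\tau\in(0,1)$ such that, w.p.a.1,*
$$\|X_Iu-av_I\|\ge\tau\sqrt T \tag{B.2}$$
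*for all unit vectors $u$, all $a\in[0,a_0]$, and all $I\subset U$ with $|I|\ge|\operatorname{supp}u|+\gamma T$.*

*Proof.* Condition on $(M,e)$. Fix $I$ and a support $D$ with $|I|\ge|D|+\gamma T$. Take $\tau$-nets of the unit sphere of $\mathbb R^D$ and of $[0,a_0]$. If $\|X\|\le K\sqrt T$ and (B.2) fails for this $I$ and $D$, then some net point satisfies
$$\|X_Iu-av_I\|\le(1+K+B)\tau\sqrt T .$$

For a fixed net point, the coordinates of this vector are independent with densities bounded by $K$. By A(a), the last inequality has probability at most $(C_2\tau)^{|I|}$, where $C_2=5K(1+K+B)/\sqrt\gamma$. The sum over all $I$, $D$ and net points is at most
$$2^{T+q}(1+a_0/\tau)(3C_2)^T\tau^{\gamma T}.$$
This tends to zero if $\tau$ is small enough. ∎

**Lemma 3.** *Let $\bar h$ and $p$ be integer sequences with $\bar h/T\to1-b$ and $1\le k=\bar h-p=o(T)$. For each $\zeta>0$, w.p.a.1 some model in $\mathcal M_p$ has a residual vector $r$ with*
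$$|r|_{(\bar h)}\le\exp\{-(E_p-\zeta T)/k\}.$$

*Proof.* Fix a small $\gamma\in(0,b/4)$. Constants in this proof may depend on $\gamma$. Choose $B$ with $P(1/B\le|e_t|\le B)>1-\gamma/2$. W.p.a.1 we can choose, as a function of $e$, disjoint sets $U$ and $F$ on which $1/B\le|e_t|\le B$, with
$$|U|=\lceil(1-3\gamma)T\rceil,\qquad |F|=\lceil\gamma T\rceil .$$
The set $F$ is the reserve. Steps 1–3 use only $M$, $e$ and $(g_t)_{t\in U}$. We may assume that $\|M\|$ and $\|X_U\|$ are at most $K\sqrt T$. Put
$$n=3\lfloor\gamma k/3\rfloor,\qquad L=\exp(\gamma T/k).$$

*Step 1: most submatrices have a moderate inverse.* Consider pairs $(A,J)$ with $A\subset U$, $|A|=p-n$ and $J\in\mathcal M_p$. For $t\in A$, let $d_t$ be the distance from row $t$ of $X_{A,J}$ to the span of its other rows. Given $M$, $e$ and those rows, $d_t$ is the length of a projection of $x_t$ on a fixed subspace of dimension at least $n+1$. In particular, $d_t>0$ a.s. Call the pair *good* if
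$$\sum_{t\in A}d_t^{-2}\le\max(n,1)L^2/T .$$

Suppose $n>0$, so that $n\ge\gamma k/2$. The subspace contains $n/3$ orthogonal three-dimensional subspaces. The length $\ell_i$ of the projection on each satisfies $E\ell_i^{-2}\le1+4\pi K$, by assumption 1(d). Since $d_t^{-2}\le(n/3)^{-2}\sum_i\ell_i^{-2}$, we obtain $Ed_t^{-2}\le C/n$. By Markov's inequality, a pair fails to be good with probability at most $C(T/k)^2\exp(-2\gamma T/k)$.

Suppose $n=0$, so that $k<3/\gamma$. A pair that is not good has some $d_t<T/L$. This has probability at most $2KT^2\exp(-\gamma^2T/3)$.

Both bounds tend to zero. By Markov's inequality again, at least half of all pairs are good w.p.a.1.

*Step 2: each good pair gives a short interpolant.* Let $w_t$, $t\in A$, be the columns of the pseudoinverse of $X_{A,J}$, regarded as vectors supported on $J$. They satisfy $x_i'w_t=1\{i=t\}$ for $i\in A$, and $\|w_t\|=1/d_t$, as in the negative second moment identity of Tao and Vu (2010). The vector $\theta^0=\sum_{t\in A}Y_tw_t$ fits all of $A$. By the Cauchy–Schwarz inequality,
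$$V:=\sum_{t\in A}|Y_t|\,\|w_t\|\le(B+K\|\theta^*\|)L\sqrt{\max(n,1)} .$$
If $n=0$, take $\theta=\theta^0$.

If $n>0$, we shorten $\theta^0$ by Maurey's sampling argument (Pisier 1981). Draw $n$ indices independently with probabilities $|Y_t|\|w_t\|/V$, and average the corresponding vectors $V\operatorname{sign}(Y_t)w_t/\|w_t\|$. The average $\bar\theta$ has mean $\theta^0$, and its mean squared distance from $\theta^0$ is at most $V^2/n$. Fix a draw with $\|\theta^0-\bar\theta\|^2\le V^2/n$, and take $\theta=\theta^0-\bar\theta$. This vector still fits every observation of $A$ that was not drawn.

In both cases $\theta$ is supported on $J$, and $\beta=\theta-\theta^*$ satisfies
$$\|\beta\|\le CL,\qquad X_{A^-}\beta=e_{A^-}\quad\text{for some }A^-\subset A\text{ with }|A\setminus A^-|\le n. \tag{B.3}$$
For large $T$ we have $|A^-|\ge T/4$. Hence $K\sqrt T\|\beta\|\ge\|e_{A^-}\|\ge\sqrt T/(2B)$. We attach to each good pair the quantities
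$$u=\beta/\|\beta\|,\qquad a=1/\|\beta\|\le a_0:=2BK .$$

*Step 3: many of the directions are separated.* Apply lemma 2 with $v=e_U$, and fix a positive $\delta<\min\{1/4,\tau/(3K+B)\}$. Keeping a fixed positive fraction of the good pairs, we may assume that their values of $a$ lie in one interval of length $\delta$.

Suppose two of these pairs have $\|u_1-u_2\|\le\delta$. Put
$$I=A_1^-\cup A_2^-,\qquad D=(J_1\cap J_2)\cup J_0 .$$
By (B.3), $\|X_Iu_1-a_1e_I\|\le(K+B)\delta\sqrt T$. Each $u_i$ is supported on $J_i\cup J_0$, so the part of $u_1$ outside $D$ has norm at most $\delta$. There is therefore a unit vector $\tilde u$ supported on $D$ with $\|\tilde u-u_1\|\le2\delta$. It satisfies
$$\|X_I\tilde u-a_1e_I\|\le(3K+B)\delta\sqrt T<\tau\sqrt T .$$
Lemma 2 now forces $|I|<|D|+\gamma T$. On the other hand,
$$|I|\ge p-3n+|A_2\setminus A_1|,\qquad |D|\le p+p_0-|J_1\setminus J_2| .$$
Since $n=o(T)$, it follows for large $T$ that
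$$|A_1\triangle A_2|+|J_1\triangle J_2|\le4\gamma T .$$

By A(a), at most $\nu=\{3(1+K)/(4\gamma)\}^{4\gamma T}$ pairs have their direction within $\delta$ of a given $u_1$. Greedy selection thus retains a fraction at least $1/\nu$ of the pairs, with directions more than $\delta$ apart. Each retained $u_1$ has at most one retained $u_2$ with $\|u_1+u_2\|\le\delta/2$, and we eliminate such couples by discarding at most half of the pairs. Any two remaining directions then satisfy
$$\{1-(u_1'u_2)^2\}^{1/2}=\tfrac12\|u_1-u_2\|\,\|u_1+u_2\|\ge\delta/4. \tag{B.4}$$

For each $u$ we have $\sum_t(m_t'u)^2\le K^2T$. So the set $\{t\in F:|m_t'u|\le K\sqrt{2/\gamma}\}$ has at least $\gamma T/2$ elements. Keeping a fraction at least $2^{-|F|}$ of the pairs, we may assume that this is the same set $F_0$ for all of them.

We started with $|\mathcal M_p|\binom{|U|}{p-n}$ pairs, and
$$T^{-1}\log\binom{|U|}{p-n}\to(1-3\gamma)H\Big(\frac{1-b}{1-3\gamma}\Big).$$
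Hence, w.p.a.1, the number of pairs that remain is at least
$$N_0=\exp\{E_p-\omega(\gamma)T\},$$
where $\omega(\gamma)$ is nonrandom and tends to zero with $\gamma$. We take $\gamma$ so small that $\omega(\gamma)<H(b)/2$.

*Step 4: the reserved observations.* Condition on everything used so far. The vectors $g_t$, $t\in F_0$, remain independent with their original laws. Put
$$c=c\big(1+K\sqrt{2/\gamma}+a_0B\big),\qquad \ell=k+2n,\qquad \epsilon=c^{-1}N_0^{-1/\ell}.$$
Then $\epsilon\to0$, because $\ell=o(T)$.

Fix $t\in F_0$ and any collection of $N\ge1/\epsilon$ remaining pairs. Let $W$ count those with $|x_t'u-ae_t|\le\epsilon$. Assumption 1(d) gives $EW\ge2c\epsilon N$. By (B.4), the joint density of $(g_t'u_1,g_t'u_2)$ is at most $4K/\delta$ for distinct pairs. Hence
$$EW^2\le2K\epsilon N+16K\epsilon^2N^2/\delta\le18K\epsilon^2N^2/\delta .$$
By A(e),
$$P(W\ge c\epsilon N)\ge\pi_0:=c^2\delta/(18K). \tag{B.5}$$

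Examine the elements of $F_0$ in order, starting with all remaining pairs. Call $t$ a success if $W\ge c\epsilon N$ for the current collection. After a success, keep only the pairs counted by $W$. Otherwise leave the collection unchanged. Stop at the $\ell$th success, or when $F_0$ is exhausted.

After $j$ successes, at least $N_0^{1-j/\ell}$ pairs remain. For $j<\ell$ this is at least $1/\epsilon$, so (B.5) applies conditionally at every step. The expected number of observations examined is therefore at most $\ell/\pi_0$. The probability of exhausting $F_0$ before the $\ell$th success is at most $2\ell/(\pi_0\gamma T)$, which tends to zero.

After $\ell$ successes, at least one pair remains. Its fit has at least $p-2n$ zero residuals in $U$, and $\ell$ residuals in $F$ of size at most $\epsilon\|\beta\|\le C\epsilon L$. Since $p-2n+\ell=\bar h$, we have $|r|_{(\bar h)}\le C\epsilon L$. Finally, $\ell\le(1+2\gamma)k$, so
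$$k\log(C\epsilon L)\le-\frac{E_p-\omega(\gamma)T}{1+2\gamma}+\gamma T+o(T).$$
By (1), the right side is eventually below $-E_p+\zeta T$ if $\gamma$ is small enough. ∎

**Proof of Proposition 1**

Since $k=o(T)$, the last two terms in (B.1) are $o(T)$. Lemma 1 and (1) thus give the lower bound for all three scales. Lemma 3 with $\bar h=h$ gives the upper bound for $\hat Q_J$ and $\hat R_J$.

For $\hat S_J$, take $\bar h=h+\lfloor k^2/T\rfloor$. If $b_0$ is the denominator of $b$, then
$$\bar h-(1-b)T\ge1/b_0+\lfloor k^2/T\rfloor>k^2/(b_0T).$$
Also, $\rho(x)\le C_3x^2$. Therefore
$$\sum_t\rho(r_t/s)\le T-\bar h+C_3T|r|_{(\bar h)}^2/s^2<bT$$
whenever $s>(C_3b_0)^{1/2}(T/k)|r|_{(\bar h)}$. It follows that $S(r)\le C(T/k)|r|_{(\bar h)}$. Because $(\bar h-p)/k\to1$ and $k\log(CT/k)=o(T)$, lemma 3 completes the proof. ∎

The next lemma controls the small models. Let $s_0$ be the unique solution of $E\rho(e_t/s_0)=b$. Put $\mathcal S=[s_0/2,2s_0]$ and
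$$\Delta(\beta,s)=\sum_t\big\{\rho((e_t-x_t'\beta)/s)-\rho(e_t/s)\big\}.$$

**Lemma 4.** *There are constants $c_1,C_4$ such that, w.p.a.1, $X$ has the following property. For each set $D$ with $1\le|D|\le T/4$ and each $z\ge0$, the conditional probability given $X$ is at least $1-4\exp(-z)$ that*
$$\Delta(\beta,s)\ge c_1T\min(\|\beta\|^2,1)-C_4(|D|+z)$$
*for all $s\in\mathcal S$ and all $\beta$ supported on $D$.*

*Proof.* Apply lemma 2 with $\gamma=1/4$, $v=0$ and $U=\{1,\dots,T\}$. W.p.a.1, $\|X\|\le K\sqrt T$, and every unit vector $u$ with at most $T/4$ nonzero entries has $|x_t'u|\ge\tau$ for at least $T/2$ values of $t$. Condition on such an $X$.

The function $\mu_s(w)=E\{\rho((e_t-w)/s)-\rho(e_t/s)\}$ is even and vanishes at zero. For $w>0$, assumption 1(b) gives
$$\mu_s'(w)=\frac1s\int_0^\infty\rho'(y/s)\{f(w-y)-f(w+y)\}\,dy>0,$$
and integration by parts gives
$$\mu_s''(0)=\frac2s\int_0^\infty\rho'(y/s)\,d(-f)(y)>0 .$$
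By continuity and compactness, $\mu_s(w)$ is at least a fixed positive multiple of $\min(w^2,1)$ for $s\in\mathcal S$. Hence, for some $c_1>0$,
$$E\Delta(\beta,s)\ge2c_1T\min(\|\beta\|^2,1). \tag{B.6}$$

For $0<\varrho\le1$, let $Z(\varrho)$ be the supremum of $|\Delta-E\Delta|$ over $s\in\mathcal S$ and $\beta$ supported on $D$ with $\min(\|\beta\|,1)\le\varrho$. We claim that
$$P\big\{Z(\varrho)>C\varrho\sqrt{T(|D|+z)}\big\}\le2\exp(-z). \tag{B.7}$$

First let $\varrho<1$. Both $\rho(x)$ and $x\rho'(x)$ are Lipschitz. So the $t$th summand of $\Delta$ changes between $(\beta_1,s_1)$ and $(\beta_2,s_2)$ by at most
$$C\big(|x_t'(\beta_1-\beta_2)|+|x_t'\beta_2|\,|s_1-s_2|\big).$$
By Hoeffding's inequality, A(c) applies with index $(\beta,\varrho s)$ and $\sigma=C\sqrt T$. The process vanishes at $\beta=0$, so (B.7) follows.

For $\varrho=1$, write $\rho(x/s)=\int_0^\infty1\{|x|>sy\}\rho'(y)\,dy$. Then $Z(1)$ is at most four times the largest deviation of a half-space count for the points $(e_t,x_{t,D})$, and A(d) gives (B.7).

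Now put $\varrho_0=\{(|D|+z)/T\}^{1/2}$. For $j=0,1,\dots$, apply (B.7) with radius $\min(2^j\varrho_0,1)$ and with $z+j$ in place of $z$. All these bounds hold together with probability at least $1-4\exp(-z)$. Given $\beta$, take the least $j$ with $\min(\|\beta\|,1)\le2^j\varrho_0$. Then
$$|\Delta-E\Delta|\le C2^j\sqrt{1+j}\,(|D|+z).$$
If $j\ge1$, we also have $T\min(\|\beta\|^2,1)\ge4^{j-1}(|D|+z)$. Since $C2^j\sqrt{1+j}-c_14^{j-1}$ is bounded above, (B.6) yields the result. ∎

**Proof of Proposition 2**

Put $S_e=S(e)$ and $G(s)=\sum_t\rho(e_t/s)$. Then $G(S_e)=bT$, $S_e\to_Ps_0$, and
$$PSC(J_0)\le T\log S_e+c_{p_0,T}=T\{\log s_0+o_P(1)\}. \tag{B.8}$$
By the uniform law of large numbers, $c_2T\le-sG'(s)\le C_5T$ on $\mathcal S$ w.p.a.1. Hence, w.p.a.1, for all $0\le y\le1/2$ we have $S_e\exp(\pm y)\in\mathcal S$ and
$$G(S_e\exp(-y))\ge bT+c_2Ty,\qquad G(S_e\exp y)\ge bT-C_5Ty. \tag{B.9}$$
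Note also that $G(s)+\Delta(\beta,s)\ge bT$ implies $S(e-X\beta)\ge s$. We divide the competitors of $J_0$ into four groups.

*Models with $|J|\le p_0$.* Each omits a regressor in $J_0$, so $\|\beta\|\ge\min_{j\in J_0}|\theta_j^*|$. There are at most $(q+1)^{p_0}$ such models. Apply lemma 4 with $D=J\cup J_0$ and $z=(p_0+1)\log T$. W.p.a.1, $\Delta\ge c_3T$ throughout all of them. By (B.9), $\log\hat S_J\ge\log S_e+\min(1/2,c_3/C_5)$. Since $c_{p_0,T}=o(T)$, they all lose to $J_0$.

*Models with $p_0<p\le\eta T$.* Here $\eta\le1/8$ is a small constant. Fix $z_0>0$, and apply lemma 4 with $D=J\cup J_0$ and $z=z_0+p+\log|\mathcal M_p|$. Outside an event of probability at most $4\exp(-z_0)+o(1)$, all these models satisfy
$$\Delta\ge-C_4(3p+\log|\mathcal M_p|+z_0).$$
By A(a), $\log|\mathcal M_p|\le\eta T\log(3K/\eta)$. We can therefore fix $\eta$ so that the right side exceeds $-c_2T/2$ for large $T$. Then (B.9) gives
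$$T\log\hat S_J\ge T\log S_e-(C_4/c_2)(3p+\log|\mathcal M_p|+z_0).$$
By assumption 3, the penalty difference dominates the last term, uniformly in $p$. As $z_0$ is arbitrary, all these models lose to $J_0$ w.p.a.1.

*Models with $\eta T<p\le h-\kappa T$.* Here $\kappa\in(0,1/4)$ is any fixed number. By lemma 1 and (1), w.p.a.1 $\log\hat S_J$ is bounded below by a constant that depends on $\kappa$. By assumption 3, $c_{p,T}/T\to\infty$ uniformly in this range. In view of (B.8), these models lose to $J_0$ w.p.a.1.

*Models with $h-p<\kappa T$.* This is the only group for which $\Lambda_T$ matters.

i) Choose $\zeta>0$ with $\Lambda_T\ge1+2\zeta$ for large $T$. Since $x\log(1/x)\to0$ as $x\to0$, lemma 1 shows that, if $\kappa$ is small enough, w.p.a.1 $T\log\hat S_J\ge-(1+\zeta)c^*_{p,T}$ throughout the group. Hence
$$PSC(J)\ge\zeta c^*_{p,T}\ge\zeta H(b)T/\kappa .$$
For small $\kappa$ this exceeds (B.8), which proves (i).

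ii) Let $p=p_T$ attain $\Lambda_T$. Since $p\ge h/2$, assumption 3 gives $c_{p,T}/T\to\infty$. Since $\Lambda_T<1$ eventually, $c^*_{p,T}/T\to\infty$ as well. By (1), $h-p=o(T)$. Proposition 1 now gives
$$\min_{J\in\mathcal M_p}PSC(J)=\{\Lambda_T-1+o_P(1)\}\,c^*_{p,T}.$$
After division by $T$, this tends to $-\infty$ in probability. By lemma 1, $PSC(J_0)/T$ is bounded below by a constant w.p.a.1. So $J_0$ is not selected, and neither is any model in the first three groups. Thus $h-\kappa T<|\hat J_T|<h$ w.p.a.1 for every $\kappa$, which proves (ii). ∎

**Proof of Proposition 3**

For $p>p_0$ we have $(p-p_0)/p\ge1/(p_0+1)$. Also, $\log|\mathcal M_p|$ is zero in (N) and at most $p\log q$ in (V). Hence assumption 3 holds.

For $h/2\le p\le P_T$,
$$\frac{p\lambda_T}{c^*_{p,T}}=\frac{h-p}{k_T^*}\cdot\frac{p}{(1-b)T}\cdot\frac{T\mathcal E}{E_p}. \tag{B.10}$$
The last two factors are bounded away from zero. By Stirling's formula, they tend to one along any sequence with $(h-p)/T\to0$. If instead $(h-p)/T$ stays away from zero, the first factor diverges, because $k_T^*=o(T)$.

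Apply these observations to subsequences of the sizes that attain $\Lambda_T$. Since $h-p\ge h-P_T$, the first hypothesis gives $\liminf\Lambda_T>1$. Under the second hypothesis, $h-P_T=o(T)$, and the choice $p=P_T$ gives $\limsup\Lambda_T<1$. Proposition 2 applies in both cases. ∎

**Proof of Proposition 4**

The added term is nonnegative, and it is $O(1)$ at $p=p_0$. So assumption 3 still holds. The ratio $c_{p,T}/c^*_{p,T}$ equals (B.10) plus $\alpha p/h$. It diverges along sequences on which $(h-p)/T$ stays away from zero, and its lower limit is at least $\alpha$ when $(h-p)/T\to0$. Thus $\liminf\Lambda_T\ge\alpha$.

At $p=h-1$ the ratio tends to $\alpha$, because $k_T^*\to\infty$. Hence $\Lambda_T\to\alpha$ when $P_T=h-1$. Both claims follow from proposition 2. ∎
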